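# On the Stability of Natural Policy Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural Policy Gradient (NPG) is commonly motivated as a smooth, and therefore stable, substitute for Policy Iteration. Its rate of convergence is now well understood, but a rate does not tell us whether two runs with nearly the same input stay close. In this paper, we show that this property has a phase transition at step size $\Theta((1-\gamma)^2)$. For step sizes up to $(1-\gamma)^2/8$, every iterate is a $4/(1-\gamma)$-Lipschitz function of the initial policy, regardless of the number of iterations, states and actions. For step sizes larger by a universal constant factor, no finite constant works. We further show that large steps make NPG chaotic even from the uniform policy. In an MDP with $3n+6$ states, the value of an iterate swings $2^n$ times between almost zero and almost optimal as a single reward varies. The limiting policy swings as often, although the set of optimal policies never changes.

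## 1 Introduction

A Markov Decision Process (MDP) describes an agent that acts repeatedly in order to collect discounted reward. Policy Iteration (PI) solves it by evaluating the current policy and jumping to a greedy one. This jump is discontinuous: an arbitrarily small change in the data can change the next policy completely.

Natural Policy Gradient (NPG) [7] replaces the jump with an exponential reweighting of the actions. Khodadadian, Jhunjhunwala, Varma and Maguluri [9] present it as a remedy for the instability of PI, with the step size $\eta$ setting the amount of smoothing. They prove that NPG eventually converges geometrically for every constant $\eta$. Its values also increase monotonically for every $\eta$ [1]. Hence these convergence guarantees put no upper limit on the step size.

Each NPG step is smooth, but a composition of many smooth steps can be extremely sensitive. This leaves open whether NPG delivers what it was motivated by: *For which step sizes do two runs of NPG with nearly the same input remain close?*

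**Main Contributions:**

- We determine the critical step size up to a universal constant. It is $\Theta((1-\gamma)^2)$ for all discount factors $\gamma\ge 1/2$. This is smaller, by a factor of the horizon, than the step size at which one update can change a probability by a constant factor.
- For $\eta\le(1-\gamma)^2/8$, we show that a perturbation of the initial policy is never amplified by more than $4/(1-\gamma)$. This is tight up to a factor $4/\gamma$. The bound involves no advantage gap, no distribution mismatch coefficient and no regularization. We also cover perturbed rewards and inexact critics.
- Above the critical order, we construct MDPs in which an exponentially small change of one reward decides whether an iterate is nearly optimal or nearly worthless. The same change decides which optimal policy is reached. The key idea is that the discretization error of NPG acts as a cost attached to each state, and the MDP can amplify this cost by the horizon and pass it to other states.

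### 1.1 Related Work

The $\mathcal O(1/k)$ rate of NPG appears in [1], and its extension to policy mirror descent in [17]. Geometric convergence with a constant step size was shown in [9] and refined in [12, 13]. Increasing and adaptive step sizes are analyzed in [9, 17, 6, 14]. Several of these works allow errors in the critic. They bound the distance of a perturbed run from optimality, whereas we bound its distance from the unperturbed run.

The closest work is that of Müller and Cayci [13]. They show that the continuous time version of NPG follows the solutions of entropy regularized MDPs, and converges to a generalized maximum entropy optimal policy. Our Lemma 2.1 is an elementary discrete counterpart of their identity, with an error term. All our results concern how that term responds to perturbations. In discrete time the policies are known to converge (see [11]), and [5] gives a bound that biases them toward high entropy. In a different setting, [3] observed that finite steps alter the limit of natural gradient descent. We are not aware of an earlier time-uniform Lipschitz bound for unregularized NPG, or of a threshold for such a bound.

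Regarding the stability of other methods, gradient descent with small steps is nonexpansive on smooth convex objectives (see [4]). The authors in [16] show that mirror descent can amplify perturbations exponentially, even for linear objectives on the simplex. We measure distances in log-probabilities, where an exponential weights step for a linear objective is an isometry, so our instability has a different source. Multiplicative weights can be chaotic in games [15], where the iterates fail to converge. Here every run improves monotonically and converges. Our constructions let states settle one after another, as do the lower bounds in [10, 6], and use the classical idea of stretching and folding an interval.

Section 2 sets up the problem. Section 3 states the results and proves them from lemmas that are established in the appendices. Section 4 concludes.

## 2 Natural Policy Gradient for MDPs

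Consider an MDP with finite sets of states $\mathcal S$ and actions $\mathcal A$, mean rewards $r(s,a)\in[0,1]$, transition probabilities $P$, and discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. For a policy $\pi$, write
$$\langle\pi,f\rangle(s)=\sum_a\pi(a|s)f(s,a),\qquad (PV)(s,a)=\sum_{s'}P(s'|s,a)V(s'),\qquad P_\pi V=\langle\pi,PV\rangle .$$
The matrix $G_\pi=(I-\gamma P_\pi)^{-1}\ge I$ has nonnegative entries and row sums $H$. The value, $Q$ and advantage functions are
$$V^\pi=G_\pi\langle\pi,r\rangle,\qquad Q^\pi=r+\gamma PV^\pi,\qquad A^\pi=Q^\pi-V^\pi,$$
and $V^\star$ is the optimal value. Products and inequalities of functions are pointwise, and $\|\cdot\|$ is the maximum norm.

Starting from a policy $\pi_0$ with positive entries, NPG with step size $\eta$ computes
$$\pi_{k+1}(a|s)=\frac{\pi_k(a|s)\exp(\eta Q^{\pi_k}(s,a))}{\sum_{a'}\pi_k(a'|s)\exp(\eta Q^{\pi_k}(s,a'))}.\tag{2.1}$$
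This is the scaling used in [9]. We write $V_k,Q_k,A_k,G_k$ for the quantities associated with $\pi_k$.

### 2.1 Measuring Stability

Let $\operatorname{sp}(f)=\max_{s,a,a'}\,(f(s,a)-f(s,a'))$. We compare policies in Hilbert's projective metric,
$$d(\pi,\pi')=\operatorname{sp}(\log\pi-\log\pi').$$
Note that $e^{-d}\le\pi(a|s)/\pi'(a|s)\le e^{d}$ for all $s,a$.

**Definition 2.1.** The *amplification factor* of NPG is
$$\Lambda(\gamma,\eta)=\sup\frac{d(\pi_K,\pi'_K)}{d(\pi_0,\pi_0')},$$
where the supremum is over all finite MDPs with discount factor $\gamma$, all $K\geq 0$, and all pairs of distinct initial policies. The *critical step size* is $\eta_c(\gamma)=\sup\{\eta:\Lambda(\gamma,\eta)<\infty\}$.

Scaling down the rewards has the same effect in (2.1) as scaling down $\eta$. Hence $\Lambda$ is nondecreasing in $\eta$.

### 2.2 Relation to Entropy Regularization

Define
$$Z_k=\langle\pi_k,e^{\eta A_k}\rangle,\qquad D_k=V_{k+1}-V_k,\qquad U_k=\eta\sum_{i<k}V_i,\qquad c_k=\sum_{i<k}\log Z_i .$$

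**Lemma 2.1.** *For every $k$,*
$$\log\pi_k=\log\pi_0+k\eta r-c_k+\gamma PU_k-U_k,\tag{2.2}$$
$$0\le c_{k+1}-c_k\le\eta D_k.\tag{2.3}$$

*Proof.* The update reads $\log\pi_{k+1}=\log\pi_k+\eta A_k-\log Z_k$. Summing gives (2.2). Averaging the update under $\pi_k$ and under $\pi_{k+1}$ gives
$$\log Z_k=\mathrm{KL}(\pi_k\|\pi_{k+1})\ge0,\qquad \eta\langle\pi_{k+1},A_k\rangle-\log Z_k=\mathrm{KL}(\pi_{k+1}\|\pi_k)\ge0 .$$
Finally, $D_k=\langle\pi_{k+1},A_k+\gamma PD_k\rangle$. Thus $D_k=G_{k+1}\langle\pi_{k+1},A_k\rangle\ge\langle\pi_{k+1},A_k\rangle$. ∎

Eq. (2.2) is the optimality equation of an MDP with reward $k\eta r-c_k$ and a KL penalty toward $\pi_0$. The continuous time flow satisfies it with $c_k=0$ [13]. We call $c_k(s)$ the *discretization cost* of state $s$.

## 3 Theoretical Results

Our main result locates the critical step size.

**Theorem 3.1.** *There is a universal constant $C'$ such that, for all $\gamma\in[1/2,1)$,*
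$$\frac{(1-\gamma)^2}{8}\le\eta_c(\gamma)\le C'(1-\gamma)^2 .$$

Intuitively, the discretization cost is at most $\eta H$ by (2.3), and a cost paid at every visit can be magnified by $H$. This creates a feedback loop with gain $\eta H^2$. The next two subsections make this precise in both directions.

### 3.1 Small step size Natural Policy Gradient

**Theorem 3.2.** *Let $\eta\le(1-\gamma)^2/8$. Consider two runs of NPG with the same transition probabilities, initial policies $\pi_0,\pi_0'$ and rewards $r,r'$. For all $K\geq 0$,*
$$d(\pi_K,\pi'_K)\le\frac{4}{1-\gamma}\Big[d(\pi_0,\pi'_0)+\eta\big(K+\sqrt{KH}\big)\|r-r'\|\Big].$$
*In particular, $\Lambda(\gamma,\eta)\le 4H$.*

For $r=r'$ the bound is uniform in $K$, so it also compares the limiting policies. For $r\ne r'$, linear growth in $K$ already occurs with a single state.

For the proof, let $\pi_0$ and $r$ depend smoothly on a parameter $\xi$, and denote derivatives in $\xi$ by a dot. Put
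$$g_k=\dot\pi_k/\pi_k,\qquad f_k=g_0+k\eta\dot r-\dot c_k,\qquad F_k=\|f_k\| .$$
Differentiating (2.2) gives $g_k=f_k+\gamma P\dot U_k-\dot U_k$. Since $\langle\pi_k,g_k\rangle=0$, we get $\dot U_k=G_k\langle\pi_k,f_k\rangle$. In other words, $g_k$ is the advantage function of $\pi_k$ for the reward $f_k$. In particular,
$$\|g_k\|\le\operatorname{sp}(g_k)\le2HF_k.\tag{3.1}$$
The key idea is that one step can add to $f_k$ only in proportion to the improvement $D_k$ that it achieves, and the total improvement is bounded.

**Lemma 3.1.** *Suppose that, at the given $\xi$,*
$$\eta H\|V^\star-V_0\|\le1/8.\tag{3.2}$$
*Then for all $k$, at every state,*
$$|\dot c_{k+1}-\dot c_k|\le4\eta HF_kD_k+\eta H\|\dot r\|\sqrt{3\eta D_k}.$$

Lemma 3.1 is proved in Appendix B.

*Proof of Theorem 3.2.* Assume (3.2). Then $\sum_k\eta D_k\le1/(8H)$ at every state. By Lemma 3.1 and the Cauchy–Schwarz inequality, for $k\le K$,
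$$F_k\le\|g_0\|+K\eta\|\dot r\|+\tfrac12\max_{i\le K}F_i+\eta\sqrt{KH}\,\|\dot r\| .$$
Maximizing over $k\le K$ and using (3.1), we obtain
$$\operatorname{sp}(g_K)\le4H\Big[\operatorname{sp}(g_0)+\eta\big(K+\sqrt{KH}\big)\|\dot r\|\Big].\tag{3.3}$$
Now take the initial policy proportional to $\pi_0^{1-\xi}(\pi_0')^{\xi}$ and the reward $(1-\xi)r+\xi r'$. Then $\operatorname{sp}(g_0)=d(\pi_0,\pi_0')$, and (3.2) holds for every $\xi$ because values lie in $[0,H]$. Integrating (3.3) over $[0,1]$ completes the proof. ∎

A finite amplification factor also controls arbitrary errors in the critic.

**Proposition 3.1.** *Let $\hat\pi_0=\pi_0$ and $\hat\pi_{k+1}\propto\hat\pi_k\exp(\eta\hat Q_k)$ for arbitrary functions $\hat Q_k$. If $\Lambda(\gamma,\eta)<\infty$, then*
$$d(\hat\pi_K,\pi_K)\le2\eta\,\Lambda(\gamma,\eta)\sum_{k<K}\|\hat Q_k-Q^{\hat\pi_k}\| .$$

*Proof.* Let $\Phi$ be the exact update (2.1). We have $d(\hat\pi_{k+1},\Phi\hat\pi_k)\le2\eta\|\hat Q_k-Q^{\hat\pi_k}\|$. Apply $\Phi^{K-k-1}$ to both policies, and sum over $k$ using the triangle inequality. ∎

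### 3.2 Large step size Natural Policy Gradient

We now show that the gain $\eta H^2$ can be realized, and realized repeatedly. The algorithm is the standard one, with exact evaluation and the uniform initial policy.

**Theorem 3.3.** *There is a universal constant $C$ with the following property. Let $m\ge3$ and $n\ge1$ be integers, and suppose that*
$$C(1-\gamma)^2\le\eta\le1-\gamma,\qquad n\le\frac{\eta\log m}{C(1-\gamma)^2}.$$
*Then there is an MDP with $m$ actions and $3n+6$ states, in which the reward $\xi\in[0,1]$ of one absorbing state $s_0$ is a free parameter, such that the following hold.*

1. *The optimal actions at all states, and the optimal values at all states other than $s_0$, do not depend on $\xi$.*
2. *There are states $o,o'$, a set $\mathcal A_1\subset\mathcal A$, an iteration $K\le(\log m)/\eta$, and points $0=\xi_0<\xi_1<\dots<\xi_{2^n}=1$ as follows. When NPG is run from the uniform policy with $\xi=\xi_i$, the three numbers*
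$$(1-\gamma)V^{\pi_K}(o),\qquad\pi_K(\mathcal A_1|o),\qquad\lim_{k\to\infty}\pi_k(\mathcal A_1|o')$$
*are all at least $0.99$ if $i$ is even, and all at most $0.01$ if $i$ is odd.*

Two consecutive points are within $2^{-n}$ of each other. Hence a change of size $m^{-\Omega(\eta H^2)}$ in one reward reverses the outcome. Under the step size of Theorem 3.2, such a reversal within $(\log m)/\eta$ iterations requires a change of size $\Omega(1/(H\log m))$.

For example, take three actions and $\eta=(1-\gamma)^{3/2}$ with $\gamma\to1$. No step changes any log-probability by more than $H^{-1/2}$, and yet the outcome can depend on $\Omega(\sqrt H)$ binary digits of a reward. By part 1 and [13], the continuous time flow has the same limit for every $\xi$.

For $\eta>1-\gamma$, scaling down the rewards reproduces the policies of the case $\eta=1-\gamma$. Our constant $C$ is about $10^{27}$, and we have not tried to optimize it. Proposition 3.2 below gives instability with small explicit constants, at larger step sizes.

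We now describe the construction. Let $x=\eta H\le1$, and normalize values by $v_k=V_k/H$ and $q_k=Q_k/H$. For a sequence $w$, let $\Sigma_k[w]=x\sum_{i<k}w_i$. Then $U_k(s)=\Sigma_k[v(s)]$, and (2.2) becomes
$$\log\pi_k(a|s)=\log\pi_0(a|s)+\Sigma_k[q(s,a)]-U_k(s)-c_k(s).\tag{3.4}$$
We group identical actions at a state into *types*. Eq. (3.4) also holds for the total probability of a type.

We begin with three absorbing states, with rewards $0$, $1$ and $\xi$. The last is $s_0$. Every new state has transitions only to itself and to existing states, so it does not affect the run of NPG on them. Actions are specified through the following lemma.

**Lemma 3.2.** *Let $b\ge0$ and $w(s')\ge0$ satisfy $\sum_{s'}w(s')\le\min\{\gamma,1-b\}$. There is an action whose normalized $Q$-value under every policy is $b+\sum_{s'}w(s')v(s')$.*

We also need states whose value rises from nearly $0$ to nearly $1$ at a prescribed iteration.

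**Lemma 3.3.** *Let $\tau$ be an integer with $\log m\le x\tau\le\frac13H\log m$. One can add a state whose normalized values $\omega_k$ do not depend on $\xi$ and satisfy, with $t=x|k-\tau|$,*
$$\omega_k\le t^{-1/2}\quad(k<\tau),\qquad 1-\omega_k\le e^{-t/2}\le t^{-1/2}\quad(k>\tau).$$
*It has normalized optimal value $1$ and a unique optimal action, the same for all $\xi$.*

We call this state a *clock firing at $\tau$*. Fix the constants
$$\varepsilon=10^{-5},\qquad L=\varepsilon^{-2}+17,\qquad R=3L/\varepsilon,\qquad C=42(R+1)/\varepsilon^2,$$
and the parameters
$$\ell=\Big\lceil\frac1x\Big\rceil,\qquad N=\frac{R+1}{\varepsilon x},\qquad T=\Big\lceil\frac{2N}{\varepsilon x}\Big\rceil,\qquad k_j=\Big\lceil\frac{\log m}{x}\Big\rceil+jT,\qquad K=k_{n+1}.$$
The assumptions $xH\ge C$ and $n\le xH(\log m)/C$ give
$$1\le\ell x\le2,\qquad \frac{3L}{\varepsilon^2}\le N\le\varepsilon H,\qquad T\ge\frac{2L\ell}{\varepsilon},\qquad xK\le\log m+\frac{7nN}{\varepsilon}\le\frac{H\log m}{3}.\tag{3.5}$$
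In particular, a clock can fire at any iteration between $k_0$ and $K$, and $K\le(\log m)/\eta$.

We build states $s_1,\dots,s_n$ in order. State $s_j$ carries the *signal*
$$u_j(\xi)=U_{k_{j+1}}(s_j)-\mu_j,$$
where $\mu_j$ does not depend on $\xi$. We set $\mu_0=xk_1/2$, so that $u_0(\xi)=xk_1(\xi-\frac12)$.

Block $j$ consists of $s_j$ and two clocks. The clocks fire at $k_j-16\ell$ and $k_j+17\ell$, and their values are denoted by $\alpha$ and $\omega$, respectively. Let $\bar\alpha,\bar\omega$ be the averages of these values over $0\le k<k_j$. State $s_j$ has $\lfloor m/3\rfloor$ actions of each of the types 1 and 2, and its remaining actions have type 3:
$$\begin{aligned}
q^1&=\tfrac14+\tfrac12(\alpha-\bar\alpha)+\varepsilon\Big(v(s_{j-1})-\frac{\mu_{j-1}}{xk_j}\Big),\\
q^2&=\tfrac14+\tfrac12(\omega-\bar\omega),\\
q^3&=\Big(1-\frac1N\Big)v(s_j)+\frac{\chi}{N},\qquad\text{where }\ \chi=\tfrac14+\big(\tfrac12+6\varepsilon\big)(\omega-\bar\omega).
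\end{aligned}$$
Let $p_k$ be the probability of type 3 under $\pi_k$. Then $1/3\le p_0\le3/5$, and (3.4) gives
$$U_k(s_j)=\Sigma_k[\chi]+N\big(\log p_0-\log p_k-c_k(s_j)\big).\tag{3.6}$$
We set $\mu_j=\Sigma_{k_{j+1}}[\chi]+N(\log p_0-15\varepsilon x)$.

Intuitively, types 1 and 2 differ appreciably only between the two firings. If the incoming signal is large, of either sign, the policy is committed to one of them during this period and pays little discretization cost. If the signal is zero, the policy moves and pays a cost of order $x$. Later the self-loop of type 3 takes over, and (3.6) multiplies the cost by $N$. The block therefore folds the signal and stretches it back to its original size.

**Lemma 3.4.** *Suppose $0\le\mu_{j-1}\le xk_j$. Then the three types satisfy the conditions of Lemma 3.2, and:*

- *(a) If $|u_{j-1}|\ge R$, then $c_\infty(s_j)\le14\varepsilon x$ and $u_j\ge R$.*
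- *(b) If $u_{j-1}=0$, then $c_\infty(s_j)\ge16\varepsilon x$ and $u_j\le-R$.*
- *(c) For every $\xi$, we have $p_k\to1$, only type 3 is optimal at $s_j$, and $v^\star(s_j)$ is the value of $\chi$ at $\omega=1$.*

Lemmas 3.2–3.4 are proved in Appendix C.

*Proof of Theorem 3.3.* We claim that there are $2^j+1$ increasing points, starting at $0$ and ending at $1$, at which $u_j$ alternates in sign and $|u_j|\ge R$. For $j=0$ this holds because $xk_1/2\ge R$.

Assume the claim for $j-1$. The function $u_{j-1}$ is continuous, so it has a zero between any two consecutive points. At a zero, $\mu_{j-1}=U_{k_j}(s_{j-1})\in[0,xk_j]$, so Lemma 3.4 applies. Insert one zero in each interval. Part (a) applies at the old points and part (b) at the new ones, which proves the claim.

For $j=n$ we obtain the points $\xi_i$, with case (a) for even $i$ and case (b) for odd $i$. As before, $\mu_n\in[0,xK]$.

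It remains to read out the signal. Let $\mathcal A_1$ consist of $\lfloor m/2\rfloor$ actions. Its initial log-odds $\theta$ satisfy $|\theta|\le\log2$. At $o$ and $o'$, the actions in $\mathcal A_1$ have type 1 and the others have type 2.

Add a clock $\zeta$ firing at $K-\varepsilon^{-2}\ell$. Then $\zeta_K\ge1-\varepsilon$. Its average $\bar\zeta$ over $k<K$ is at most $\varepsilon+2\varepsilon^{-2}\ell/K\le2\varepsilon$. At $o$, let
$$q^1=(1-2\varepsilon)\zeta+\varepsilon v(s_n),\qquad q^2=(1-2\varepsilon)\bar\zeta+\frac{\varepsilon\mu_n}{xK}\le3\varepsilon .$$
Lemma 3.2 applies since $1-\varepsilon\le\gamma$. The log-odds of $\mathcal A_1$ at iteration $K$ are
$$\theta+\Sigma_K[q^1-q^2]=\theta+\varepsilon u_n .$$
Recall that $\varepsilon R=3L$. For even $i$, we get $\pi_K(\mathcal A_1|o)\ge1-\varepsilon$ and $v_K(o)\ge(1-\varepsilon)^2(1-2\varepsilon)$. For odd $i$, we get $\pi_K(\mathcal A_1|o)\le\varepsilon$ and $v_K(o)\le4\varepsilon$.

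At $o'$, with $\chi$ and $\omega$ from block $n$, let
$$q^1=\tfrac14+\varepsilon v(s_n),\qquad q^2=\tfrac14+\varepsilon\chi-w(1-\omega),\qquad w=\frac{\varepsilon N(15\varepsilon x-\log p_0)}{\Sigma_\infty[1-\omega]} .$$
By Lemma 3.3 the denominator is finite, and it is at least $xk_n/2\ge N/\varepsilon$. Thus $0<w\le2\varepsilon^2$, and Lemma 3.2 applies. By (3.6) and $p_k\to1$, the log-odds of $\mathcal A_1$ at $o'$ converge to
$$\theta+\varepsilon N\big(15\varepsilon x-c_\infty(s_n)\big).$$
This is at least $\theta+3L$ for even $i$, and at most $\theta-3L$ for odd $i$. Part 2 follows.

Finally, by Lemma 3.4(c), only type 1 is optimal at $o$, both types are optimal at $o'$, and their optimal values do not depend on $\xi$. With Lemmas 3.3 and 3.4(c), this gives part 1. We have used $3+3n+3$ states. ∎

#### 3.2.1 The critical step size

The next proposition holds for every discount factor. It also shows that the constant $4H$ in Theorem 3.2 has the right order. Its proof is in Appendix D.

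**Proposition 3.2.** *For every $\eta>0$, we have $\Lambda(\gamma,\eta)\ge\gamma H$. If $\eta>4(1-\gamma)/\gamma$, then $\Lambda(\gamma,\eta)=\infty$.*

*Proof of Theorem 3.1.* The lower bound is Theorem 3.2. For the upper bound, first let $H<C$. Proposition 3.2 gives $\eta_c\le8/H\le8C/H^2$.

Now let $H\ge C$ and $\eta=C/H^2$, and suppose that $\Lambda(\gamma,\eta)<\infty$. Apply Theorem 3.3 with $n=\lfloor\log m\rfloor$. It gives rewards $r,r'$ with $\|r-r'\|\le2^{-n}$ whose runs satisfy $d(\pi_K,\pi'_K)\ge1$, where $\eta K\le n+1$. The second run is a run for the reward $r$ with critic errors at most $H2^{-n}$. By Proposition 3.1,
$$1\le2\Lambda(\gamma,\eta)\,H\,(n+1)\,2^{-n}.$$
This fails for large $m$. Hence the theorem holds with $C'=8C$. ∎

### 3.3 Eventual stability of NPG

The authors in [9] use the $\mathcal O(1/k)$ rate to find an iteration after which convergence is geometric. The same device gives an iteration after which (3.2) holds, and here no advantage gap is involved.

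**Proposition 3.3.** *Let $\eta>0$ be arbitrary. Consider two runs as in Theorem 3.2 whose initial probabilities are all at least $\pi_{\min}$, and let $B=H^2\log(1/\pi_{\min})+\eta H^3$. For all $K\ge 0$,*
$$d(\pi_K,\pi'_K)\le4He^{10B}\big[d(\pi_0,\pi'_0)+2\eta KH\|r-r'\|\big].$$

The proof is in Appendix E. For the uniform initial policy with $m\geq 3$ and $\eta\le1-\gamma$, we have $e^{10B}\le m^{20H^2}$. So, for fixed $\gamma$ and $\eta$, the restriction $n=\mathcal O(\log m)$ in Theorem 3.3 is necessary. In the range of that theorem, the worst-case sensitivity of standard NPG lies between two positive powers of the number of actions. In the range of Theorem 3.2, it does not grow with the number of actions at all.

## 4 Conclusion and Future work

We studied how the iterates of NPG depend on its input. Although the algorithm converges monotonically for every step size, it is uniformly stable only up to step sizes of order $(1-\gamma)^2$. Beyond this order, both its finite time performance and its choice among optimal policies can be exponentially sensitive to one reward.

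Two quantitative questions remain. The constants in Theorem 3.1 are far apart, and we do not know whether $\eta_c(\gamma)/(1-\gamma)^2$ has a limit as $\gamma\to1$. Also, we have only placed the exponent of $m$ between $\Omega(\eta H^2)$ and $\mathcal O(H^2)$. For actor-critic methods, it would be useful to improve Proposition 3.1 so that independent critic errors accumulate as $\sqrt K$.

# Appendices

## A Useful Lemmas

Let $h(u)=e^u-1-u\ge0$ and $z_k=Z_k-1$. Since $\langle\pi_k,A_k\rangle=0$, we have $z_k=\langle\pi_k,h(\eta A_k)\rangle$.

The first lemma is a form of the total variance bound used in [2].

**Lemma A.1.** *Let $g$ be the advantage function of a policy $\pi$ for a real valued reward $f$, and let $M=H\|f\|$. Then $G_\pi\langle\pi,g^2\rangle\le M^2$.*

*Proof.* Let $V$ and $Q$ be the corresponding value and $Q$-functions. Jensen's inequality applied to $Q=(1-\gamma)Hf+\gamma PV$ gives $Q^2\le(1-\gamma)M^2+\gamma P(V^2)$. Hence
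$$\langle\pi,g^2\rangle=\langle\pi,Q^2\rangle-V^2\le(1-\gamma)M^2-(I-\gamma P_\pi)(V^2).$$
Applying $G_\pi$ gives the result. ∎

The proof of Lemma 2.1 bounds the cost of a step along trajectories of the new policy. The next lemma bounds it along trajectories of the old policy. The exponential transform is in the spirit of change of measure arguments for BMO martingales [8].

**Lemma A.2.** *For every step size, $G_kz_k\le e^{\eta\|D_k\|}\,\eta D_k$.*

*Proof.* Let $X=\gamma PD_k$, so that $D_k=\langle\pi_{k+1},A_k+X\rangle$. Since $\pi_k=Z_k\pi_{k+1}e^{-\eta A_k}$, Jensen's inequality gives
$$\langle\pi_k,e^{-\eta X}\rangle=Z_k\langle\pi_{k+1},e^{-\eta(A_k+X)}\rangle\ge Z_ke^{-\eta D_k}.$$
Let $\psi=1-e^{-\eta D_k}$. The function $1-e^{-u}$ is concave and vanishes at $0$, so $\gamma P\psi\le1-e^{-\eta X}$. Therefore
$$(I-\gamma P_{\pi_k})\psi\ge(Z_k-1)e^{-\eta D_k}\ge e^{-\eta\|D_k\|}z_k .$$
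Apply $G_k$ and use $\psi\le\eta D_k$. ∎

**Lemma A.3.** *Let $x=\eta H\le1$, and let $\sigma_k^2$ be the variance of $q_k(s,\cdot)$ under $\pi_k(\cdot|s)$. Then*
$$x^2\sigma_k^2/6\le c_{k+1}(s)-c_k(s)\le x^2\sigma_k^2 .$$

*Proof.* We have $|\eta A_k|\le1$, and $u^2/3\le h(u)\le u^2$ on $[-1,1]$. Thus $x^2\sigma_k^2/3\le z_k\le x^2\sigma_k^2\le1$. Now use $z/2\le\log(1+z)\le z$ on $[0,1]$. ∎

## B Details of the proof of Theorem 3.2

*Proof of Lemma 3.1.* We drop the index $k$, and write $\pi^+=\pi_{k+1}$, $M=HF_k$ and $y=Gz$. By (3.2), $\eta D\le1/8$ and $\eta A\le\eta(V^\star-V_0)\le1/8$. Since $e^{1/8}\le8/7$, Lemma A.2 gives
$$z\le y\le\tfrac87\eta D\le\tfrac17,\qquad\text{and}\qquad\gamma P_\pi y=y-z.\tag{B.1}$$

For $u\le1/8$ we have $(e^u-1)^2\le\frac73h(u)$. Indeed, the difference vanishes at $0$, and its derivative $(e^u-1)(\frac73-2e^u)$ has the sign of $u$. Hence
$$\langle\pi,(e^{\eta A}-1)^2\rangle\le\tfrac73z.\tag{B.2}$$
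As $Z\ge1$, every function $\phi$ satisfies
$$|\langle\pi^+-\pi,\phi\rangle|=\frac{|\mathrm{Cov}_\pi(e^{\eta A}-1,\phi)|}{Z}\le\sqrt{\tfrac73z\,\langle\pi,\phi^2\rangle}.\tag{B.3}$$

Differentiating $V=\langle\pi,Q\rangle$ and $Q=r+\gamma PV$ gives $\dot V=\langle\pi,gA\rangle+\langle\pi,\dot Q\rangle$, and then
$$\dot Q=\gamma PW+\tilde Q,\qquad W=G\langle\pi,gA\rangle.\tag{B.4}$$
Here $\tilde Q$ is the $Q$-function of $\pi$ for the reward $\dot r$, so $\|\tilde Q\|\le H\|\dot r\|$. Consequently,
$$\begin{aligned}
\dot c_{k+1}-\dot c_k&=\langle\pi^+,g+\eta\dot Q\rangle-\eta\dot V\\
&=\underbrace{\langle\pi^+-\pi-\eta\pi A,\,g\rangle}_{E_1}+\underbrace{\eta\langle\pi^+-\pi,\gamma PW\rangle}_{E_2}+\underbrace{\eta\langle\pi^+-\pi,\tilde Q\rangle}_{E_3}.
\end{aligned}$$

For the first term, note that $\pi^+-\pi-\eta\pi A=\pi h(\eta A)-z\pi^+$. This is a difference of two nonnegative vectors, each of total mass $z$. By (3.1), $|E_1|\le z\operatorname{sp}(g)\le2Mz$.

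For the second term, write $\eta A=(e^{\eta A}-1)-h(\eta A)$. Then
$$\eta|W|\overset{(a)}{\le}\sqrt{G\langle\pi,g^2\rangle}\,\sqrt{\tfrac73y}+2My\overset{(b)}{\le}M\sqrt y\Big(\sqrt{\tfrac73}+\tfrac2{\sqrt7}\Big)\le M\sqrt{6y},$$
where (a) uses Cauchy–Schwarz, (B.2) and (3.1), and (b) uses Lemma A.1 and (B.1). By Jensen's inequality,
$$\langle\pi,(\eta\gamma PW)^2\rangle\le\gamma P_\pi\big((\eta W)^2\big)\le6M^2(y-z).$$
Thus (B.3) gives
$$|E_2|\le4M\sqrt{z(y-z)}\le M\big(\tfrac32z+\tfrac83(y-z)\big).$$
Adding the two bounds, $|E_1|+|E_2|\le\frac72My\le4M\eta D$.

Finally, (B.3) and (B.1) give $|E_3|\le\eta H\|\dot r\|\sqrt{3\eta D}$. ∎

## C Details of the proof of Theorem 3.3

*Proof of Lemma 3.2.* Let $\bar w=\sum_{s'}w(s')$ and $\rho=b/(1-\bar w)\in[0,1]$. Give the action reward $\rho$, and let it move to each $s'$ with probability $w(s')/\gamma$. Split the remaining probability between the absorbing states of rewards $1$ and $0$, in proportions $\rho$ and $1-\rho$. The normalized $Q$-value is
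$$(1-\gamma)\rho+(\gamma-\bar w)\rho+\sum_{s'}w(s')v(s')=b+\sum_{s'}w(s')v(s').\qquad∎$$

*Proof of Lemma 3.3.* For $J\in[1,H]$, give the state one action with $q=1/J+(1-1/J)\omega$, where $\omega$ is its own normalized value. The other $m-1$ actions have value $0$. Let $p_k$ be the probability of the first action. From $\omega_k=p_kq_k$ we get
$$\frac{\omega_k}{1-\omega_k}=\frac{p_k}{J(1-p_k)}.$$
Step $k$ multiplies these odds by $e^{xq_k}\ge e^{x\omega_k}$.

For $J=1$, the odds at iteration $\tau$ are $e^{x\tau}/(m-1)\ge1$. For $J=H$, Eq. (3.4) gives
$$\log\omega_\tau\le\log p_\tau\le-\log m+x\tau/H\le-\tfrac23\log3<-\log2 .$$
By continuity, some $J$ gives $\omega_\tau=1/2$, and we fix this $J$.

The sequence $\omega_k$ is nondecreasing. For $k<\tau$, comparing the odds at $k$ and $\tau$ gives $1\ge\omega_ke^{t\omega_k}\ge t\omega_k^2$. For $k>\tau$, the odds are at least $e^{t/2}$. Always playing the first action gives value $1$, and no other action is optimal. ∎

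*Proof of Lemma 3.4.* We omit the argument $s_j$. Let $k^\pm=k_j\pm L\ell$. By Lemma 3.3, both clocks are at most $\varepsilon$ for $k\le k^-$, and at least $1-\varepsilon$ for $k\ge k^+$. By (3.5),
$$\bar\alpha,\bar\omega\le\varepsilon+L\ell/k_j\le2\varepsilon .$$
Each of $q^1,q^2,\chi$ therefore has constant term in $[0,1/4]$ and total weight at most $2/3$. So $q^3$ has constant term in $[0,1/(4N)]$ and total weight at most $1-1/(3N)\le\gamma$. Hence Lemma 3.2 applies.

**Step 1: the cost before $k^-$ and after $k^+$.** The bounds on the clocks give
$$q^1_k,\ q^2_k,\ \chi_k\in\big[\tfrac14-2\varepsilon,\ \tfrac14+2\varepsilon\big]\qquad(k\le k^-),\tag{C.1}$$
$$q^1_k,\ q^2_k\in\big[\tfrac34-3\varepsilon,\ \tfrac34+\varepsilon\big],\qquad\chi_k\in\big[\tfrac34+4\varepsilon,\ \tfrac34+6\varepsilon\big]\qquad(k\ge k^+).\tag{C.2}$$
Let $\nu_k$ be the probability of type 1 conditioned on types 1 and 2, and let $\bar q_k=\nu_kq^1_k+(1-\nu_k)q^2_k$. The Bellman equation at $s_j$ reads
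$$(1-p_k)(v_k-\bar q_k)=p_k(\chi_k-v_k)/N .$$
So $v_k$ lies between $\bar q_k$ and $\chi_k$. By (2.3), (C.1) and (C.2),
$$c_{k^-}\le4\varepsilon x,\qquad c_\infty-c_{k^+}\le9\varepsilon x.\tag{C.3}$$
Eq. (2.3) also gives $c_k\le x\le1$ for all $k$.

**Step 2: the variance.** Conditioning on whether type 3 is played,
$$\sigma_k^2=(1-p_k)\,\nu_k(1-\nu_k)(q^1_k-q^2_k)^2+p_k(1-p_k)(q_k^3-\bar q_k)^2.\tag{C.4}$$
The last term equals $(q^3_k-v_k)(v_k-\bar q_k)$. It is at most $1/N$, because $q_k^3-v_k=(\chi_k-v_k)/N$. By construction,
$$\Sigma_{k_j}[q^1]=\frac{xk_j}{4}+\varepsilon u_{j-1},\qquad\Sigma_{k_j}[q^2]=\Sigma_{k_j}[\chi]=\frac{xk_j}{4}.\tag{C.5}$$
The log-odds of $\nu_k$ are $\vartheta_k=\Sigma_k[q^1-q^2]$. Therefore
$$|\vartheta_k-\varepsilon u_{j-1}|\le x|k-k_j|.\tag{C.6}$$

**Step 3: part (c).** For $k\ge k^+$ and $i\in\{1,2\}$, Eqs. (C.5) and (C.2) give
$$\Sigma_k[\chi-q^i]\ge3\varepsilon x(k-k_j)-4L-\varepsilon|u_{j-1}| .$$
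By (3.6), $U_k\ge\Sigma_k[\chi]-3N$. By (3.4), type $i$ has probability at most $\exp(\Sigma_k[q^i]-U_k)$. Since $4L\le N$, we obtain
$$1-p_k\le2\exp\big(4N+\varepsilon|u_{j-1}|-3\varepsilon x(k-k_j)\big).\tag{C.7}$$
Thus $p_k\to1$. The bounds (C.2) also hold at the optimal values, where both clocks equal $1$. There $\chi>\max\{q^1,q^2\}$, so the optimality equation gives $v^\star(s_j)=\chi$, attained only by type 3.

**Step 4: part (a).** By (3.6) and the definition of $\mu_j$,
$$u_j=N\big(15\varepsilon x-c_{k_{j+1}}\big)-N\log p_{k_{j+1}}.\tag{C.8}$$
Let $|u_{j-1}|\ge R$. For $k^-\le k\le k^+$, Eq. (C.6) gives $|\vartheta_k|\ge3L-2L=L$. Hence $\sigma_k^2\le e^{-L}+1/N$ by (C.4). By Lemma A.3 and (3.5),
$$c_{k^+}-c_{k^-}\le4Lx\big(e^{-L}+1/N\big)\le\varepsilon x .$$
With (C.3), this gives $c_\infty\le14\varepsilon x$. Then (C.8) gives $u_j\ge N\varepsilon x=R+1$.

**Step 5: part (b).** Let $u_{j-1}=0$ and $k_j\le k<k_j+\ell$, so that $x(k-k_j)\le1$. We bound the three factors of the first term in (C.4).

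- By (C.6), $|\vartheta_k|\le1$. Hence $\nu_k(1-\nu_k)\ge1/6$.
- By Lemma 3.3, $\alpha_k\ge3/4$ and $\omega_k\le1/4$. Hence $q_k^1-q_k^2\ge1/4-2\varepsilon\ge1/5$.
- Type 2 has initial probability at least $1/5$. So (3.4) and (C.5) give $U_k\ge\Sigma_k[q^2]-3\ge\Sigma_k[\chi]-4$. By (3.6), $p_k\le p_0e^{4/N}\le3/4$.

Thus $\sigma_k^2\ge1/600$ for these $\ell$ iterations. By Lemma A.3,
$$c_\infty\ge c_{k_{j+1}}\ge\frac{\ell x^2}{3600}\ge16\varepsilon x .$$
Since $3\varepsilon xT\ge6N$, Eq. (C.7) gives $1-p_{k_{j+1}}\le2e^{-2N}$, and so $-N\log p_{k_{j+1}}\le1$. By (C.8), $u_j\le-N\varepsilon x+1=-R$. ∎

## D Two-action examples

*Proof of Proposition 3.2.* Both examples contain absorbing states with rewards $0$ and $1$. To *quit* means to receive reward $0$ and move to the first of them.

For the first claim, let state $s$ either quit, or receive reward $1$ and stay. The probability $p_k$ of staying tends to $1$, because its log-odds grow by at least $\eta$ per step. By (2.2),
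$$U_k(s)-k\eta H\ \longrightarrow\ H\big(\log p_0-c_\infty(s)\big),\qquad0\le c_\infty(s)\le\eta H .$$
Add a state with reward $0$ and a uniform initial policy, which chooses between moving to $s$ and moving to the absorbing state of reward $1$. Its log-odds converge to $\gamma H(\log p_0-c_\infty(s))$. Comparing $p_0=1/2$ with $p_0\to0$ gives $\Lambda\ge\gamma H$.

For the second claim, fix $1<\lambda<\eta\gamma H/4$. Let $s_0$ now be the absorbing state of reward $1$. For $j=1,\dots,n$, state $s_j$ either quits, or receives reward $1$ and moves to $s_{j-1}$. Let $\theta_{j,k}$ be the log-odds of moving on, and let $\varsigma(u)=1/(1+e^{-u})$. Then
$$\theta_{j,k+1}=\theta_{j,k}+\eta Q_{j,k},\qquad Q_{j,k}=1+\gamma V_k(s_{j-1}),\qquad V_k(s_j)=\varsigma(\theta_{j,k})\,Q_{j,k}.$$
The sequence $Q_{j,k}$ tends to $H$ as $k\to\infty$, and depends only on $\theta_{1,0},\dots,\theta_{j-1,0}$. We can therefore choose, for $j=1,\dots,n$ in turn, iterations $l_1<\dots<l_n$ and initial values $\theta_{j,0}$ such that
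$$\eta\gamma Q_{j,l_j}\ge4\lambda,\qquad\theta_{j,l_j}=0 .$$
Differentiate the recursion with respect to $\theta_{1,0}$, keeping the other initial values fixed. All derivatives are nonnegative, and $\varsigma'(0)=1/4$. Keeping only the contribution of step $l_j$,
$$\dot\theta_{j+1,l_{j+1}}\ge\eta\gamma\,\varsigma'(0)\,Q_{j,l_j}\,\dot\theta_{j,l_j}\ge\lambda\,\dot\theta_{j,l_j}.$$
Since $\dot\theta_{1,l_1}=1$, we get $\Lambda\ge\lambda^{n-1}$ for every $n$. ∎

## E Eventual stability

*Proof of Proposition 3.3.* Use the interpolation from the proof of Theorem 3.2. Its normalizing constants are at most $1$ by Hölder's inequality, so the initial probabilities stay at least $\pi_{\min}$ along the path. For such an initial policy, [17, Theorem 8] gives
$$\|V^\star-V_k\|\le\frac1{k+1}\Big(\frac{H\log(1/\pi_{\min})}{\eta}+H^2\Big),\qquad\text{that is,}\qquad\eta H\|V^\star-V_k\|\le\frac{B}{k+1}.$$
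The advantage $A_k$ has mean zero under $\pi_k$ and is at most $\|V^\star-V_k\|$. Hence $|\langle\pi_k,g_kA_k\rangle|\le\operatorname{sp}(g_k)\|V^\star-V_k\|$. Also, $g_{k+1}-g_k-\eta\dot Q_k$ does not depend on the action. The identity (B.4), which holds for every step size, then gives
$$\operatorname{sp}(g_{k+1})\le\Big(1+\frac{2B}{k+1}\Big)\operatorname{sp}(g_k)+2\eta H\|\dot r\| .$$
Let $\kappa=\lfloor8B\rfloor$. We have
$$\prod_{i=1}^{\kappa}\Big(1+\frac{2B}{i}\Big)\le\frac{(10B)^\kappa}{\kappa!}\le e^{10B}.$$
Therefore, for $k\le\kappa$,
$$\operatorname{sp}(g_k)\le e^{10B}\big[\operatorname{sp}(g_0)+2\eta kH\|\dot r\|\big].$$
This covers $K\le\kappa$. For $K>\kappa$, the policy $\pi_\kappa$ satisfies (3.2), so (3.3) applies to the remaining $K'=K-\kappa$ iterations. Using $K'+\sqrt{K'H}\le2K'H$, we get
$$\operatorname{sp}(g_K)\le4He^{10B}\big[\operatorname{sp}(g_0)+2\eta KH\|\dot r\|\big].$$
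Integrating over $\xi\in[0,1]$ gives the result. ∎
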